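# A Short Convergence Proof for the Block Kaczmarz–Motzkin Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liao, Lu and Yin proved that the block Kaczmarz–Motzkin method with mean shift clustering (BKMS) converges linearly to the least-norm solution of a consistent linear system. We give a short proof of a stronger estimate, valid for any partition of the rows, provided that no row is zero and the initial vector lies in the row space. The proof uses the fact that each step reaches the farthest hyperplane of the selected block. It needs no singular values of submatrices and no separate treatment of the first step, and the rate is independent of the threshold parameter. The original one-step bounds, with the number of blocks included in the first one, follow at once, as does their product.

**Keywords:** consistent linear system; block Kaczmarz–Motzkin method; maximum distance rule; linear convergence

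**MSC:** 65F10; 65F20

## 1. Introduction

Consider a consistent system

$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m, \tag{1}$$

whose matrix has no zero row, and let $x_*=A^\dagger b$ be its least-norm solution. The Kaczmarz method [1] approaches $x_*$ by projecting onto the hyperplanes of the equations, one at a time. Strohmer and Vershynin [2] obtained an explicit linear rate for a random choice of the row. Greedy choices go back to the relaxation method [3], and rates for the maximum distance rule were given by Nutini et al. [4] and by Du and Gao [5].

Block methods enforce several equations in one step. Needell and Tropp [6] sample a block from a fixed partition, and Sun and Qin [7] take the block with the largest residual. Niu and Zheng [8] collect the rows whose distance from the iterate is almost maximal. The BKMS method of Liao, Lu and Yin [9] partitions the rows by mean shift clustering, takes the block with the largest residual, and applies the almost-maximum distance rule inside it.

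The convergence theorem for BKMS is [9, Theorem 1], and the only proof known to us is the original one. It bounds the step length through the singular values of a pseudoinverse, sums the threshold inequalities over the working rows, and compares the largest residual entry with the residual of its block. It then treats the first step and the later steps separately. Singular values of block pseudoinverses also underlie the related rate proofs in [7,10,11].

We replace this estimate of the step length by one observation: *the step lands on the farthest hyperplane of the block, so every hyperplane of the block is within one step length of the current point.* Squaring and summing over the block gives a rate at least as good as that of [9].

The ingredients have precedents. Zhang and Li ([10, Remark 4] and [11, Remark 7]), referring to Haddock and Ma [12], noted that a block projection is at least as long as the projection onto any one of its rows. They used this to compare methods, after proving their rates by other means. The passage from a maximum distance to a Frobenius norm is familiar from single-row analysis [4,5], and the comparison of the largest block residual with the whole residual appears in [7,9]. Our contribution is to show that these facts alone prove the BKMS theorem, because the block quantities in its constant can be absorbed by a single norm inequality.

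Section 2 recalls the algorithm and the known estimates. Section 3 contains the proofs. Section 4 gives two examples on the limits of the statements, neither of which is needed for the proofs, and Section 5 concludes.

## 2. The BKMS Algorithm and Its Known Estimates

We write $A^i$ for the $i$th row of $A$. For an index set $\tau$, we write $A_\tau$, $b_\tau$ and $r^\tau$ for the restrictions of $A$, $b$ and a residual $r$ to $\tau$. The range of a matrix is $\mathcal R(\cdot)$, its largest singular value is $\sigma_{\max}(\cdot)=\|\cdot\|_2$, and $\sigma$ is the smallest positive singular value of $A$. The error and the residual are

$$e_k=x_k-x_*,\qquad r_k=b-Ax_k=-Ae_k .$$

### 2.1. The BKMS Algorithm

The clustering serves only to produce a partition of the rows, so we take the partition as an input.

> **Algorithm 1** (BKMS with a given partition)
>
> **Input:** $A$, $b$, $x_0$, $\eta\in(0,1]$, and a partition $\mathcal T$ of $\{1,\dots,m\}$ into $p$ nonempty blocks.
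>
> **For** $k=0,1,\dots$, as long as $r_k\neq0$:
>
> 1. Choose $T_k\in\mathcal T$ maximizing $\|r_k^{T_k}\|_2$.
> 2. Compute $d_k=\max_{i\in T_k}|r_k^i|/\|A^i\|_2$.
> 3. Set $J_k=\{i\in T_k:\ |r_k^i|^2\ge\eta\, d_k^2\|A^i\|_2^2\}$.
> 4. Update $x_{k+1}=x_k+A_{J_k}^\dagger r_k^{J_k}$.

The quotient in Step 2 is the distance from $x_k$ to the hyperplane $A^ix=b_i$. Ties may be broken arbitrarily. All estimates below concern steps that are actually performed.

### 2.2. The Estimates of Liao, Lu and Yin

Let $\|\cdot\|$ be either the spectral or the Frobenius norm. Both occur in the statement and proof in [9], and we treat both. Choose

$$\alpha\ge\max_{\tau\in\mathcal T}|\tau|,\qquad \zeta\ge\max_{\tau\in\mathcal T}\|A_\tau\|^2 .$$

Put $N_k=|J_k|$, $q_0=p$, and $q_k=m-N_{k-1}$ for $k\ge1$. Define

$$c_k=\frac{\eta\,\|A_{J_k}\|^2\,\sigma^2}{\alpha\,q_k\,\zeta\,\sigma_{\max}^2(A_{J_k})}. \tag{2}$$

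Theorem 1 of [9] asserts linear convergence, with $\|e_{k+1}\|_2^2\le(1-c_k)\|e_k\|_2^2$, and then iterates this inequality. Two details of the displayed statement need attention.

First, in the version of [9] used here, the factor $q_0=p$ is missing from the statement but present in inequality (10) of the proof. It cannot be omitted (Example 1).

Second, the iterated bound is displayed with $(1-c_k)^k(1-c_0)$, although $c_k$ varies with $k$ and the recurrence gives $\prod_{j=0}^k(1-c_j)$. We prove the product bound in Theorem 2 and treat the displayed power in Corollary 1.

## 3. Convergence of the Block Kaczmarz–Motzkin Method

Let $p_k\le p$ be the number of blocks on which $r_k$ is nonzero, and let $Z=\max_{\tau\in\mathcal T}\|A_\tau\|_F^2$.

### 3.1. The Main Estimate

**Theorem 1.** *Let (1) be consistent with no zero row, and let $x_0\in\mathcal R(A^T)$. For every partition and every $\eta\in(0,1]$, Algorithm 1 satisfies*

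$$\|e_{k+1}\|_2^2\le\left(1-\frac{\sigma^2}{p_k\|A_{T_k}\|_F^2}\right)\|e_k\|_2^2 . \tag{3}$$

*Hence the iterates reach $x_*$ or converge to it linearly, with $\|e_k\|_2^2\le\big(1-\sigma^2/(pZ)\big)^k\|e_0\|_2^2$.*

**Proof.** The update is the orthogonal projection onto $\{x:A_{J_k}x=b_{J_k}\}$, which contains $x_*$. With $h=\|x_{k+1}-x_k\|_2$, Pythagoras' theorem gives

$$\|e_{k+1}\|_2^2=\|e_k\|_2^2-h^2 .$$

The vectors $x_0$, $x_*$ and all the steps lie in $\mathcal R(A^T)$, hence so does $e_k$. Expanding $e_k$ in right singular vectors gives $\sigma\|e_k\|_2\le\|r_k\|_2$. In particular, the algorithm can stop only at $x_*$.

A row attaining the maximum distance $d_k$ belongs to $J_k$, so its hyperplane contains $x_{k+1}$. Thus $d_k\le h$. By the choice of $T_k$ and the definition of $d_k$,

$$\sigma^2\|e_k\|_2^2\le\|r_k\|_2^2\le p_k\sum_{i\in T_k}|r_k^i|^2\le p_k\|A_{T_k}\|_F^2\,d_k^2\le p_k\|A_{T_k}\|_F^2\,h^2 . \tag{4}$$

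Substituting this lower bound for $h^2$ proves (3). $\square$

### 3.2. The Bounds of Liao, Lu and Yin

**Theorem 2.** *Under the assumptions of Theorem 1, and for either norm in (2),*

$$\|e_{k+1}\|_2^2\le(1-c_k)\|e_k\|_2^2\qquad\text{and}\qquad \|e_{k+1}\|_2^2\le\prod_{j=0}^k(1-c_j)\,\|e_0\|_2^2 .$$

**Proof.** We have $p_k\le q_k$, since $p_0\le p$ and, for $k\geq1$, the residual $r_k$ vanishes on $J_{k-1}$. By (3), it is enough to show that

$$c_k\le\frac{\sigma^2}{q_kZ}. \tag{5}$$

A matrix $B$ with at most $\alpha$ rows satisfies $\|B\|_F^2\le\alpha\sigma_{\max}^2(B)$. For the spectral norm, this gives $Z\le\alpha\zeta$, while $\|A_{J_k}\|=\sigma_{\max}(A_{J_k})$. For the Frobenius norm, it gives $\|A_{J_k}\|^2\le\alpha\sigma_{\max}^2(A_{J_k})$, while $Z\le\zeta$. Since $\eta\le1$, (5) holds in both cases. $\square$

This completes the proof of the convergence theorem. The rest of the section deals with other ways of reading its displayed formulas.

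**Remark 1.** Theorem 2 also holds with the Frobenius norm in the numerator of (2) and the spectral norm in the definition of $\zeta$. Indeed, $A_{J_k}(x_{k+1}-x_k)=r_k^{J_k}$, so Step 3 gives

$$\eta\, d_k^2\|A_{J_k}\|_F^2\le\|r_k^{J_k}\|_2^2\le\sigma_{\max}^2(A_{J_k})\,h^2 .$$

Use this in (4) in place of $d_k\le h$, together with $p_k\le q_k$ and $Z\le\alpha\zeta$. This variant is the threshold summation used in [9].

**Corollary 1.** *Under the assumptions of Theorem 1, let $k\ge1$. For the Frobenius norm,*

$$\|e_{k+1}\|_2^2\le(1-c_k)^k(1-c_0)\|e_0\|_2^2 . \tag{6}$$

*For the spectral norm, (6) holds except possibly when $J_{k-1}$ is a whole block of at least two rows and every other block is a single row.*

**Proof.** By (3) and the first step of Theorem 2, it suffices to have $c_k\le\sigma^2/(p_jZ)$ for $1\le j\le k$. If $q_k\ge p$, this follows from (5).

Otherwise $J_{k-1}$ is a whole block, the other blocks are single rows, and $q_k=p-1\ge1$. If $N_{k-1}=1$, then $p=m$ and $p_j\le m-1=q_k$ for all $j\ge1$, so (5) again suffices. If $N_{k-1}\ge2$, then $\alpha\ge2$ and $T_k$ is a single row. For the Frobenius norm we obtain

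$$c_k\le\frac{\sigma^2}{2(p-1)Z}\le\frac{\sigma^2}{pZ}.\qquad\square$$

## 4. Examples

**Example 1** (Sharpness). Take $A=I_m$ with $m\ge2$, single-row blocks, $\eta=1$ and $e_0=(1,\dots,1)^T$. Each step removes one coordinate of the error, so $\|e_k\|_2^2=p_k=m-k$. Equality holds in (3) at every step. With $\alpha=\zeta=1$, omitting $p$ from $c_0$ would give the false conclusion $x_1=x_*$.

**Example 2** (The exception in Corollary 1). We show that (6) can fail for the spectral norm. The partition is prescribed, and we do not claim that mean shift clustering produces it.

Let $\nu>0$ be sufficiently small, $\theta=\nu^2$, $\eta=0.95$ and $b=0$. Break ties by a fixed rule. The unknown is $x=(v,y,z,w)$, where $v,y,z\in\mathbb R$ and $w$ ranges over the vectors in $\mathbb R^{100}$ with sum zero. An orthonormal basis identifies this space with $\mathbb R^{102}$. Put $\omega=(1,-1,\dots,1,-1)\in\mathbb R^{100}$. Written as linear forms, the rows are

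$$\tau_1:\quad \tfrac12(\theta v\pm y),\qquad 1.9\,\theta v+w_i\quad(1\le i\le100),$$

$$\tau_2,\ \tau_3:\quad 18\,\theta v\pm\nu\,(y+z+\omega^Tw).$$

Thus $m=104$, and

$$\|Ax\|_2^2=1009.5\,\theta^2v^2+\tfrac12y^2+\|w\|_2^2+2\nu^2(y+z+\omega^Tw)^2 .$$

For small $\nu$, the matrix has full column rank and $\sigma^2=1009.5\,\theta^2$. We may take $\alpha=102$ and $\zeta=1$. The kernel of $A_{\tau_1}$ is the $z$-axis.

Consider a point $(\xi/\theta,\pm\xi,1,0)$ with $\xi>0$. The residual on $\tau_1$ has norm $\sqrt{362}\,\xi$. Hence $\tau_1$ is selected if $\xi\ge2\nu$, and is not selected if $\xi\le\nu/2$. One row of $\tau_1$ is at squared distance $4\xi^2/(1+\theta^2)$, and the others are at squared distance less than $3.65\,\xi^2$. When $\tau_1$ is selected, only that one row passes the threshold, and the next point is

$$(\gamma\xi/\theta,\ \mp\gamma\xi,\ 1,\ 0),\qquad \gamma=\frac{1-\theta^2}{1+\theta^2}.$$

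Start with $\xi=2\nu$. The first selection of another block occurs at some $\xi\in(\nu/3,2\nu)$. That block is $\tau_2$, and its residual has modulus between $6\nu$ and $38\nu$. After this projection,

$$\theta v=O(\nu),\qquad y=-D+O(\nu),\qquad z=1-D,\qquad w=-D\omega$$

for some $D\in(0.05,0.4)$. The residuals on $\tau_2$ and $\tau_3$ are now $O(\nu)$. Each row of $\tau_1$ is at squared distance $D^2+O(\nu)$ or $D^2/0.99+O(\nu)$. The next step therefore uses all of $\tau_1$ and produces a point $x_k=(0,0,1-D,0)$. No row is parallel to the $z$-axis, so $x_{k+1}\ne0$. Moreover, $q_k=2$ and

$$c_k=\frac{0.95\cdot1009.5}{204}\,\theta^2>4\theta^2>1-\gamma^2 .$$

Now start instead with $\xi=2\nu\gamma^{-2j}$. This adds $2j$ steps at the beginning and leaves the final point unchanged. It multiplies the right side of (6) by at most $\big((1-c_k)/\gamma^2\big)^{2j}$, which tends to zero. Hence (6) fails for large $j$.

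## 5. Conclusions

For a consistent system without zero rows and an initial vector in the row space, linear convergence of BKMS follows from Pythagoras' theorem and the single chain of inequalities (4). The resulting estimate implies the one-step bounds of [9], with $p$ included in the first, and their product.

The proof of Theorem 1 uses only one row of $J_k$, so the same rate holds for any working set containing a farthest row of the selected block. It follows that neither this rate nor the bounds of Theorem 2 account for the practical gain from using many rows at once. Explaining that gain would require further information about the partition.
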